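\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\title{\large Poly-bimatroid Inequalities without Bisubmodularity: A Sharp Convex Hull Theorem}
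\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Yu and K\"u\c{c}\"ukyavuz proved that the poly-bimatroid inequalities and the variable bounds describe the convex hull of the epigraph of a bisubmodular function. We extend this theorem to every function on $\{0,\pm1\}^n$. If bisubmodularity is violated by at most $\eps$, then the poly-bimatroid inequalities with one common shift describe the convex hull up to an additive error of $(1+o(1))\eps\log_2\log_2 n$. This is optimal, including the leading constant. The earlier guarantees for approximately submodular functions are linear or quadratic in $n$. We also determine how the error decreases when larger shifts are allowed. Shifts up to $t\eps$ leave a worst-case error of $\eps\log_2\log_t n$, up to lower-order terms, and they give the exact convex hull for all such functions if and only if $t\geq n-1$.
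\end{abstract}

\section{Introduction}
\label{sect:intro}

Bisubmodularity is an inequality between the values of a function at four ternary vectors. This paper concerns the polyhedral structure that remains when the inequality may fail. We begin by measuring the failure.

Let $N=\{1,\dots,n\}$ with $n\geq2$. We identify the pairs of disjoint subsets of $N$ with the vectors in $\cT=\{0,\pm1\}^n$. The \emph{meet} $x\sqcap y$ of $x,y\in\cT$ has $i$th entry $x_i$ if $x_i=y_i$, and $0$ otherwise. The \emph{join} $x\sqcup y$ has $i$th entry $\sign(x_i+y_i)$. Given $\eps\geq0$, we call $f:\cT\to\R$ \emph{$\eps$-bisubmodular} if
\begin{equation}
\label{eq:def}
f(x\sqcap y)+f(x\sqcup y)\leq f(x)+f(y)+\eps\qquad\text{for all }x,y\in\cT.
\end{equation}
Every function on $\cT$ satisfies \eqref{eq:def} for some $\eps$, and $\eps=0$ is the bisubmodular case. We always normalize so that $f(\zero)=0$. Logarithms are to base $2$ unless indicated otherwise.

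The strongest convex relaxation of the constraint $z\geq f(x)$ is
\[
\cQ_f=\operatorname{conv}\{(x,z)\in\cT\times\R\mid z\geq f(x)\}.
\]
The valid inequalities for $\cQ_f$ of the form $z\geq\pi^\top x$ are the \emph{poly-bimatroid inequalities}. Yu and K\"u\c{c}\"ukyavuz \cite[Theorem 3.6]{YK20} prove that for bisubmodular $f$, the extremal ones among them and the \emph{trivial inequalities} $-\one\leq x\leq\one$ describe $\cQ_f$. This is the polyhedral counterpart of the convex extension of Qi \cite{Qi88}. Results of the same type hold for skew bisubmodular functions \cite{FTY14,HK14}, for L$^\natural$-convex functions \cite{YK25}, and for set-pair functions on infinite ground sets \cite{Zhang26}. Iwamasa \cite{Iwamasa26} develops discrete convexity over the classical root systems. All of these results assume an exact inequality of submodular type.

Less is known without such an assumption, and the results we are aware of concern set functions. Atamt\"urk and Narayanan \cite{AN19} use the homogeneous valid inequalities as an outer approximation for an arbitrary set function, and show that it is exact under submodularity. Closest to our question is the work of Ajayi, Lee and Schaefer \cite{ALS19}. For increasing functions, they bound the gap between the Lov\'asz extension and the convex closure by $nD$, and they obtain valid epigraph inequalities by lowering the greedy inequalities by $nD$. Here $D$ is the largest violation of diminishing returns, which is at most the largest violation $\eps$ of submodularity. In terms of $\eps$, their guarantee is therefore $n\eps$. One could instead apply the exact theory to a nearby submodular function. Chierichetti, Dasgupta and Kumar \cite{CDK20} show that there is one within distance $O(n^2\eps)$, but also that the distance can be $\Omega(\sqrt n\,\eps)$.

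We show that the convex hull description is far more stable than these bounds suggest. We allow a \emph{shift} $\tau$ and consider the valid inequalities $z\geq\pi^\top x-\tau$. There is a number $\kappa_n=(1+o(1))\log\log n$ such that the extremal inequalities with the single shift $\kappa_n\eps$ describe $\cQ_f$ up to a vertical error of $\kappa_n\eps$. Setting $\eps=0$ gives the theorem of \cite{YK20}. More generally, the worst-case error over all $\eps$-bisubmodular functions, with $\eps>0$, depends on the permitted shifts as follows.

\begin{center}
\begin{tabular}{l|l}
\hline
shifts at most $t\eps$, where & worst-case error\\
\hline
$t\leq(\frac13-o(1))\log\log n$ & infinite\\
$t=\kappa_n$ & $(1+o(1))\,\eps\log\log n$\\
$\kappa_n\leq t\leq n$ & $\eps\log\log_t n$, up to lower-order terms and $O(\eps)$\\
$t\geq n-1$ & zero (and positive for every smaller $t$)\\
\hline
\end{tabular}
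\end{center}

For example, for each fixed $\gamma>0$, shifts up to $n^\gamma\eps$ give error $O(\eps)$ as $n\to\infty$.

The proof uncrosses a probability distribution on $\cT$, paying $\eps$ for each use of \eqref{eq:def}. It borrows several known ideas. Random sequences of meets and joins are a signed version of Ar\i kan's polarization \cite{Arikan09}, and our leading constant corresponds to the rate of polarization found by Ar\i kan and Telatar \cite{AT09}; see also the amplification method of Valiant \cite{Valiant84}. As in the theorem of Kalton and Roberts \cite{KR83} on nearly additive set functions, we bound the optimal constant by a fixed cost plus a fraction of itself. Our lower bounds adapt the potential function of Alekseev for selection networks; see \cite[Section 5.3.4]{Knuth98}.

Section \ref{sect:prelim} collects notation and tools. Section \ref{sect:hull} proves the description of $\cQ_f$, and Section \ref{sect:limits} shows that it is sharp. Section \ref{sect:application} applies it to set functions. Section \ref{sect:conclusion} lists the questions that remain.

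\section{Preliminaries}
\label{sect:prelim}

Let $\cB=[-1,1]^n$, let $\|\cdot\|$ be the maximum norm, and let $\supp y=\{i\mid y_i\neq0\}$. Checking one coordinate at a time gives
\begin{equation}
\label{eq:sum}
(x\sqcap y)+(x\sqcup y)=x+y.
\end{equation}
Hence adding a linear function to $f$ preserves \eqref{eq:def}. Meets and joins commute with reversing the sign of a coordinate, so these \emph{reflections} also preserve \eqref{eq:def}.

For $m\in\R^n$ and $\theta\geq\|m\|$, define
\[
G(m,\theta)=\min\Big\{\sum_{y\in\cT}\mu_yf(y)\ \Big|\ \sum_{y\in\cT}\mu_yy=m,\ \sum_{y\in\cT}\mu_y=\theta,\ \mu\geq0\Big\}.
\]
The convex envelope of $f$ is $F(x)=G(x,1)$, and $\cQ_f=\{(x,z)\mid x\in\cB,\ z\geq F(x)\}$. The function $G$ is positively homogeneous. Adding feasible solutions shows that
\begin{equation}
\label{eq:subadd}
G(u+v,\alpha+\beta)\leq G(u,\alpha)+G(v,\beta)\qquad\text{if }\|u\|\leq\alpha\text{ and }\|v\|\leq\beta.
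\end{equation}
Since $f(\zero)=0$, the function $G$ is non-increasing in $\theta$.

All random vectors in this paper take values in $\cT$. We write $\E[X;E]$ for the expectation of $X$ times the indicator of the event $E$. The choice $\mu_y=\Prob(Z=y,E)$ gives
\begin{equation}
\label{eq:event}
G(\E[Z;E],\Prob(E))\leq\E[f(Z);E].
\end{equation}

Besides linear programming duality, we use two classical results. A \emph{comparator} replaces the entries in two specified positions of a list by their maximum and their minimum.

\begin{proposition}[Batcher \cite{Batcher68}]
\label{prop:batcher}
For every $M\geq2$, there is a fixed sequence of $O(M\log^2M)$ comparators that sorts every list of $M$ numbers into non-increasing order.
\end{proposition}

\begin{proposition}[Hoeffding \cite{Hoeffding63}]
\label{prop:hoeffding}
Let $X$ be the average of $M$ independent random variables with values in an interval of length $a$, and let $\delta>0$. Each of the events $X-\E X\geq\delta$ and $X-\E X\leq-\delta$ has probability at most $\exp(-2M\delta^2/a^2)$.
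\end{proposition}

Throughout, we write
\[
L=\log\log n,\qquad \rho(u)=\sqrt{(u+2)\log(u+2)}\quad(u\geq0).
\]
From here on, the constants in $O(\cdot)$ are absolute.

\section{Shifted Poly-bimatroid Inequalities and the Description of $\cQ_f$}
\label{sect:hull}

In this section, $f$ is an $\eps$-bisubmodular function. For $\tau\geq0$, let
\[
\cP_f(\tau)=\{\pi\in\R^n\mid\pi^\top y\leq f(y)+\tau\text{ for all }y\in\cT\}.
\]
This is a polytope, possibly empty. For bisubmodular $f$, the set $\cP_f(0)$ is the usual bisubmodular polyhedron.

\begin{definition}
A \emph{poly-bimatroid inequality with shift $\tau$} is an inequality $z\geq\pi^\top x-\tau$ with $\pi\in\cP_f(\tau)$. It is \emph{extremal} if $\pi$ is a vertex of $\cP_f(\tau)$. A family of such inequalities has \emph{error at most $\Delta$} if $(x,z+\Delta)\in\cQ_f$ for every $(x,z)\in\cB\times\R$ that satisfies the family.
\end{definition}

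By construction, these are exactly the valid inequalities for $\cQ_f$ of the form $z\geq\pi^\top x-\tau$. We first determine the shifts that an exact description can require.

\begin{proposition}
\label{prop:facet}
Every non-trivial facet of $\cQ_f$ is defined by a poly-bimatroid inequality with shift at most $(n-1)\eps$.
\end{proposition}

\begin{proof}
The vertical facets of $\cQ_f$ come from the facets of $\cB$. Any other facet is defined by an inequality $z\geq\pi^\top x-\tau$. The function $g(y)=f(y)-\pi^\top y$ is $\eps$-bisubmodular, its minimum is $-\tau\leq g(\zero)=0$, and its minimizers affinely span $\R^n$.

For any $a\in\cT$ and any minimizer $b$, we have
\[
g(a\sqcap b)\leq g(a)+g(b)-g(a\sqcup b)+\eps\leq g(a)+\eps.
\]
If $a_i\neq0$, then some minimizer $b$ has $b_i\neq a_i$, so $a\sqcap b$ has smaller support than $a$. Repeating this step gives
\[
0=g(\zero)\leq g(a)+|\supp a|\,\eps\qquad\text{for every }a\in\cT.
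\]
If some minimizer has a zero entry, we take it as $a$ and obtain $\tau\leq(n-1)\eps$. Otherwise, there are at least three minimizers in $\{\pm1\}^n$, and two of them differ in at least two entries. Their meet $a$ has $g(a)\leq-\tau+\eps$ and $|\supp a|\leq n-2$, which gives the same bound.
\end{proof}

To work with smaller shifts, we need two ways to uncross many vectors at a low average cost. The first turns a short list into a chain, at a cost that does not depend on $n$.

\begin{lemma}
\label{lem:sort}
Let $y^1,\dots,y^M\in\cT$ with $M\geq2$, and let $c=\sum_jy^j$. For $a=1,\dots,M$, define $y^{(a)}\in\cT$ by $y^{(a)}_i=\sign(c_i)$ if $|c_i|\geq a$, and $y^{(a)}_i=0$ otherwise. Then $\sum_ay^{(a)}=c$ and
\[
\sum_{a=1}^Mf(y^{(a)})\leq\sum_{j=1}^Mf(y^j)+O(M\log^2M)\,\eps.
\]
\end{lemma}

\begin{proof}
The first claim holds because the $c_i$ are integers with $|c_i|\leq M$. For the second, we may assume $c\geq\zero$ by reflection. Append $M$ copies of $\one$ to the list, and replace each pair $(y^j,\one)$ by its meet and join. The resulting $2M$ vectors are binary, and by \eqref{eq:sum} their sum is $c+M\one$.

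On binary vectors, taking the join and the meet acts as a comparator in every coordinate. By Proposition \ref{prop:batcher}, $O(M\log^2M)$ further replacements sort all coordinates simultaneously. The $a$th vector is then the characteristic vector of $\{i\mid c_i+M\geq a\}$. So the final list consists of $M$ copies of $\one$, followed by $y^{(1)},\dots,y^{(M)}$. Each replacement increases the total value of $f$ by at most $\eps$. Cancelling $Mf(\one)$ completes the proof.
\end{proof}

The second operation makes a predictable coordinate doubly exponentially more predictable.

\begin{lemma}
\label{lem:polar}
There is an absolute constant $\ell_0\geq10$ with the following property. Let $\ell\geq\ell_0$ be an integer, and put $k=2\ell+2\lceil2\sqrt{\ell\ln\ell}\,\rceil$. Then $k\leq3\ell$, and for every random vector $Y$ there are a random vector $Z$ and an event $W$ with $\Prob(W)\geq1-1/(2\ell)$ such that
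\begin{enumerate}
\item[(i)] $\E Z=\E Y$ and $\E f(Z)\leq\E f(Y)+k\eps/2$;
\item[(ii)] for all $i\in N$, $s\in\{0,1\}$ and $p\in[0,1]$, if $\Prob(Y_i\neq s)\leq2^{-k}p$, then $\Prob(Z_i\neq s,W)\leq p^{2^\ell}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Clearly $k\leq3\ell$ for large $\ell$. A word $w\in\{\sqcap,\sqcup\}^k$ defines a formula with $2^k$ inputs: its tree is the complete binary tree, and all gates at height $j$ perform the operation $w_j$. Choose $w$ uniformly at random. Let $Z$ be the output of this formula on $2^k$ copies of $Y$ that are independent of each other and of $w$.

The letter $w_j$ is independent of the two inputs of a gate at height $j$, and these inputs have the same distribution. Average over $w_j$ and use \eqref{eq:def} and \eqref{eq:sum}. This shows that each level preserves the mean and increases the expected value of $f$ by at most $\eps/2$, which proves (i).

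For a word $w$ of any length, let $b(w)$ be its number of meets. Let $q_j(w)$ be the number of meets among its first $j$ letters plus the number of joins among its remaining letters. Put $q(w)=\min_jq_j(w)$, where $j$ ranges from $0$ to the length of $w$. Then $q(w)\leq b(w)$, and appending a letter changes $(b,q)$ as follows:
\[
\sqcap:\ (b,q)\mapsto(b+1,q),\qquad\qquad\sqcup:\ (b,q)\mapsto(b,\min\{q+1,b\}).
\]
We claim that in each coordinate,
\begin{enumerate}
\item[(A)] if the output is $\sigma\in\{\pm1\}$, then at least $2^{b(w)}$ inputs equal $\sigma$;
\item[(B)] if the output is not $1$, then at least $2^{q(w)}$ inputs are not $1$.
\end{enumerate}
Both statements hold for the empty word. For the inductive step, let $(b,q)$ be the parameters of the two subformulas below the top gate. A meet equals $\sigma$ only if both arguments do, and a join equals $\sigma$ only if at least one argument does. This gives (A). If a meet is not $1$, then one argument is not $1$, which accounts for $2^q$ inputs. If a join is not $1$, then either neither argument is $1$ or one argument is $-1$. These cases account for $2^{q+1}$ inputs and, by (A), for $2^b$ inputs, respectively. This gives (B).

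Let $W$ be the event $q(w)\geq\ell$. Each $q_j(w)$ is binomial with parameters $k$ and $1/2$. By Proposition \ref{prop:hoeffding}, for large $\ell$,
\[
1-\Prob(W)\leq(k+1)\exp\big(-2(k/2-\ell)^2/k\big)\leq(3\ell+1)\ell^{-8/3}\leq\frac1{2\ell}.
\]
Suppose that $W$ occurs and $Z_i\neq s$. By (A) when $s=0$, and by (B) when $s=1$, at least $2^\ell$ of the independent inputs differ from $s$ in coordinate $i$. This has probability at most $\binom{2^k}{2^\ell}(2^{-k}p)^{2^\ell}\leq p^{2^\ell}$, which proves (ii).
\end{proof}

We take $\ell_0$ to be an integer. The next lemma is the main step. It says that the convex envelope is almost positively homogeneous. The proof does not uncross a distribution all the way to a chain. It only moves one part of the mass to $\zero$ and saturates the largest coordinates on a second part. The small remainder is handled by the inequality that we are proving.

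\begin{lemma}
\label{lem:key}
There is an absolute constant $C_1\geq2$ such that, with $\kappa_n=L+C_1\rho(L)$, every random vector $Y$ and every $\theta\geq\|\E Y\|$ satisfy
\[
G(\E Y,\theta)\leq\E f(Y)+\kappa_n\eps.
\]
\end{lemma}

\begin{proof}
Let $K$ be the supremum of $G(\E Y,\theta)-\E f(Y)$ over all such $Y$ and $\theta$. Since $G$ is non-increasing in $\theta$, it suffices to consider $\theta=\|\E Y\|\leq1$. Thus $K$ is finite, and $Y=\zero$ shows that $K\geq0$. By conditioning and homogeneity, every random vector $Z$ and event $E$ satisfy
\begin{equation}
\label{eq:rec}
G(\E[Z;E],\gamma)\leq\E[f(Z);E]+K\,\Prob(E)\qquad\text{whenever }\gamma\geq\|\E[Z;E]\|.
\end{equation}

Fix $Y$, and put $m=\E Y$ and $\theta=\|m\|$. Reflections do not change $K$, so we may assume $m\geq\zero$. Let $\ell=\max\{\ell_0,\lceil L\rceil+1\}$, take $k$ from Lemma \ref{lem:polar}, and put
\[
\delta=1/\ell,\qquad M=2(k+2)\ell^2.
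\]
Note that $\delta M$ is an integer.

\emph{Step 1: uncrossing.} Apply Lemma \ref{lem:sort} to $M$ independent copies of $Y$, with sum $c$, to obtain random vectors $Y^{(1)},\dots,Y^{(M)}$. By Proposition \ref{prop:hoeffding},
\[
\Prob(|c_i/M-m_i|\geq\delta)\leq2e^{-(k+2)}\leq2^{-k-1}.
\]
Since $m_i\geq0$, it follows that
\begin{equation}
\label{eq:predict}
\Prob(Y^{(a)}_i\neq1)\leq2^{-k-1}\ \text{ if }\frac aM\leq m_i-\delta,\qquad
\Prob(Y^{(a)}_i\neq0)\leq2^{-k-1}\ \text{ if }\frac aM\geq m_i+\delta.
\end{equation}
Apply Lemma \ref{lem:polar} to each $Y^{(a)}$ to obtain $Z^a$. Choose $A$ uniformly from $\{1,\dots,M\}$, independently of everything else, and put $Z=Z^A$ and $U=A/M$. The two lemmas give
\begin{equation}
\label{eq:cost}
\E Z=m,\qquad\E f(Z)\leq\E f(Y)+\big(k/2+O(\log^2\ell)\big)\eps.
\end{equation}
Call an outcome \emph{regular} if, for all $i\in N$,
\[
U\leq m_i-\delta\ \Rightarrow\ Z_i=1,\qquad\text{and}\qquad U\geq m_i+\delta\ \Rightarrow\ Z_i=0.
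\]
Condition on $A$, and use \eqref{eq:predict} and Lemma \ref{lem:polar}(ii) with $p=1/2$. Since $n\leq2^{2^{\ell-1}}$, the outcome is irregular with probability at most
\[
\frac1{2\ell}+n2^{-2^\ell}\leq\frac1{2\ell}+2^{-2^{\ell-1}}\leq\delta.
\]

\emph{Step 2: splitting the mass.} Partition the outcomes into
\[
E_0=\{\text{regular and }U\geq\theta+\delta\},\qquad E_1=\{\text{regular and }U\leq\theta-3\delta\},
\]
and the remaining event $E_2$. On $E_0$ we have $Z=\zero$. For a positive integer $j$, the variable $U$ lies in a given open interval of length $j\delta$ with probability at most $j\delta$. Hence $\Prob(E_2)\leq5\delta$.

Put $\beta=\Prob(E_1)$, $u=\E[Z;E_1]$ and $v=\E[Z;E_2]$, so that $m=u+v$. We claim that
\begin{equation}
\label{eq:norm}
\|v\|\leq\theta-\beta.
\end{equation}
If $\beta=0$, then $v=m$ and the claim holds. Otherwise $0<\beta\leq\Prob(U\leq\theta-3\delta)\leq\theta-3\delta$, and there are two kinds of coordinates.
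\begin{itemize}
\item If $m_i\geq\theta-2\delta$, then $Z_i=1$ on $E_1$. So $v_i=m_i-\beta\in[0,\theta-\beta]$.
\item If $m_i<\theta-2\delta$, then an outcome in $E_2$ with $Z_i\neq0$ is either irregular or has $\theta-3\delta<U<\theta-\delta$. So $|v_i|\leq3\delta\leq\theta-\beta$.
\end{itemize}
This proves \eqref{eq:norm}.

\emph{Step 3: bounding $K$.} By \eqref{eq:norm}, we may apply \eqref{eq:subadd}. Using \eqref{eq:event} on $E_1$, \eqref{eq:rec} on $E_2$, and $f(Z)=0$ on $E_0$, we get
\[
G(m,\theta)\leq G(u,\beta)+G(v,\theta-\beta)\leq\E f(Z)+5\delta K.
\]
Insert \eqref{eq:cost} and take the supremum over $Y$. This gives
\[
(1-5/\ell)K\leq\big(k/2+O(\log^2\ell)\big)\eps.
\]
Since $\ell\geq10$, $k/2=\ell+O(\rho(\ell))$ and $\ell=L+O(1)$, we conclude that $K\leq(L+O(\rho(L)))\eps$.
\end{proof}

We keep this definition of $\kappa_n$ for the rest of the paper, and note that $\kappa_n\geq2$. When larger shifts are allowed, only the case of $\theta$ close to $1$ needs further work. In that case the largest coordinates are predictable from the start, so fewer rounds of uncrossing suffice.

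\begin{lemma}
\label{lem:tradeoff}
There is an absolute constant $C_2$ with the following property. Let $\kappa_n\leq t\leq n$ and $\lambda=\log\log_tn$. Then, with $K=(\lambda+C_2\rho(\lambda))\eps$,
\begin{equation}
\label{eq:trade}
G(\E Y,\theta)\leq\E f(Y)+(1-\theta)t\eps+\theta K
\end{equation}
for every random vector $Y$ and every $\theta\in(0,1]$ with $\theta\geq\|\E Y\|$.
\end{lemma}

\begin{proof}
Let $K_t$ be the least $K\geq0$ for which \eqref{eq:trade} always holds. Since $t\geq\kappa_n$, Lemma \ref{lem:key} gives $K_t\leq\kappa_n\eps$. This proves the lemma when $n$ is bounded by an absolute constant. It also proves the lemma when $t<2^{8L}$, because then $L-\log(8L)\leq\lambda\leq L$, and so $\kappa_n=\lambda+O(\rho(\lambda))$.

Assume now that $n$ is large and $t\geq2^{8L}$. Let $\ell=\max\{\ell_0,\lceil\lambda\rceil+2\}$ and $\delta=1/\ell$, and take $k$ from Lemma \ref{lem:polar}. For large $n$ we have $\ell\leq L+3$, and therefore
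\begin{equation}
\label{eq:room}
2^k\ell\kappa_n\leq2^{3L+9}(L+3)\kappa_n\leq2^{4L}\leq\sqrt t.
\end{equation}
Fix $Y$ and $\theta$, and put $m=\E Y$ and $\eta=1-\theta$. By reflection, assume $m\geq\zero$. If $\eta t\geq\kappa_n$, then Lemma \ref{lem:key} gives \eqref{eq:trade} with $K=0$. Otherwise, \eqref{eq:room} gives
\[
\eta/\delta<2^{-k}t^{-1/2},
\]
and in particular $\eta<\delta$.

Let $I=\{i\mid1-m_i<\eta/\delta\}$. For $i\in I$, we have $\Prob(Y_i\neq1)\leq1-m_i\leq2^{-k}t^{-1/2}$. Let $Z'$ be the random vector that Lemma \ref{lem:polar} associates with $Y$. Apply part (ii) with $p=t^{-1/2}$. Since $n\leq t^{2^{\ell-2}}$,
\[
\Prob(Z'_i\neq1\text{ for some }i\in I)\leq\frac1{2\ell}+nt^{-2^{\ell-1}}\leq\frac1{2\ell}+t^{-2^{\ell-2}}\leq\delta.
\]
Let $R$ be an independent event of probability $\delta$. Put $Z=Y$ on $R$ and $Z=Z'$ otherwise. Then $\E Z=m$ and $\E f(Z)\leq\E f(Y)+k\eps/2$.

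Let $E_1$ be the event that $R$ does not occur and $Z_i=1$ for all $i\in I$. Let $E_2$ be its complement, and put $\beta=\Prob(E_1)$, $u=\E[Z;E_1]$ and $v=\E[Z;E_2]$. Then $1-2\delta\leq\beta\leq1-\delta<\theta$. Since $R\subseteq E_2$, we have
\begin{align*}
\E[1-Z_i;E_2]&=1-m_i\geq\eta&&\text{for }i\in I,\\
\E[1-Z_i;E_2]&\geq\delta(1-m_i)\geq\eta&&\text{for }i\notin I,\\
\E[1+Z_i;E_2]&\geq\delta(1+m_i)\geq\eta&&\text{for all }i\in N.
\end{align*}
Together these give $\|v\|\leq1-\beta-\eta=\theta-\beta$.

Apply \eqref{eq:trade} with the constant $K_t$ to the distribution of $Z$ given $E_2$, with $(\theta-\beta)/(1-\beta)$ in place of $\theta$. Multiplying by $1-\beta$ gives
\[
G(v,\theta-\beta)\leq\E[f(Z);E_2]+\eta t\eps+(\theta-\beta)K_t.
\]
By \eqref{eq:subadd}, \eqref{eq:event} and $\theta-\beta\leq2\delta$,
\[
G(m,\theta)\leq G(u,\beta)+G(v,\theta-\beta)\leq\E f(Y)+\eta t\eps+k\eps/2+2\delta K_t.
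\]
Here $\theta\geq1-\delta$. So in both cases \eqref{eq:trade} holds with $K=(k\eps/2+2\delta K_t)/(1-\delta)$. By the minimality of $K_t$, we get $(1-3/\ell)K_t\leq k\eps/2$. Since $\ell=\lambda+O(1)$, this gives $K_t\leq(\lambda+O(\rho(\lambda)))\eps$.
\end{proof}

Our main result now follows by duality.

\begin{theorem}
\label{thm:main}
Let $n\geq2$, and let $f:\{0,\pm1\}^n\to\R$ be $\eps$-bisubmodular with $f(\zero)=0$. Recall that $\kappa_n=L+C_1\rho(L)=(1+o(1))\log\log n$.
\begin{enumerate}
\item[(a)] For every $x\in\cB$, there is a vertex $\pi$ of $\cP_f(\kappa_n\eps)$ with $\pi^\top x\geq F(x)$. Consequently, the polyhedron $\mathcal{R}$ defined by the trivial inequalities and the extremal poly-bimatroid inequalities with shift $\kappa_n\eps$ satisfies
\[
\mathcal{R}+(\zero,\kappa_n\eps)\subseteq\cQ_f\subseteq\mathcal{R}.
\]
\item[(b)] Let $\kappa_n\leq t\leq n$ and $\lambda=\log\log_tn$. The poly-bimatroid inequalities with shifts at most $t\eps$ have error at most $(\lambda+C_2\rho(\lambda))\eps$.
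\item[(c)] The trivial inequalities and the poly-bimatroid inequalities with shifts at most $(n-1)\eps$ describe $\cQ_f$ exactly.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix $x\in\cB$. The dual of $\max\{\pi^\top x\mid\pi\in\cP_f(\kappa_n\eps)\}$ is
\[
\min\Big\{\sum_y\mu_y\big(f(y)+\kappa_n\eps\big)\ \Big|\ \sum_y\mu_yy=x,\ \mu\geq0\Big\},
\]
which is feasible. Take a feasible $\mu$, and let $\Lambda=\sum_y\mu_y$. If $\Lambda=0$, then $x=\zero$ and the objective value is $0\geq F(\zero)$. Otherwise, apply Lemma \ref{lem:key} to the distribution $\mu/\Lambda$ with $\theta=1/\Lambda$, and multiply by $\Lambda$. Again the objective value is at least $F(x)$. So the primal problem is feasible and has optimal value at least $F(x)$. The optimum is attained at a vertex. This proves the first inclusion, and the second holds because the inequalities are valid.

(b) The best lower bound on $z$ that the family gives at $x\in\cB$ is
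\[
\max\{\pi^\top x-\tau\mid\pi^\top y-\tau\leq f(y)\text{ for all }y\in\cT,\ \tau\leq t\eps\},
\]
where $\tau\geq0$ is the constraint for $y=\zero$. The dual problem is
\[
\min\Big\{\sum_y\mu_yf(y)+(\Lambda-1)t\eps\ \Big|\ \sum_y\mu_yy=x,\ \Lambda=\sum_y\mu_y\geq1,\ \mu\geq0\Big\},
\]
which is feasible. Apply Lemma \ref{lem:tradeoff} to $\mu/\Lambda$ with $\theta=1/\Lambda$, and multiply by $\Lambda$. This shows that every dual objective value is at least $F(x)-(\lambda+C_2\rho(\lambda))\eps$.

(c) This follows from Proposition \ref{prop:facet}.
\end{proof}

For $\eps=0$, part (a) is the theorem of Yu and K\"u\c{c}\"ukyavuz \cite{YK20}. The error bounds hold at every point of $\cB$, so they survive the addition of arbitrary constraints on $x$. Part (a) also extends the min--max formula for bisubmodular minimization of Fujishige \cite{Fujishige97}.

\begin{corollary}
Every $\eps$-bisubmodular function $f$ with $f(\zero)=0$ satisfies
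\[
\min_{y\in\cT}f(y)\leq\max\{-\|\pi\|_1\mid\pi\in\cP_f(\kappa_n\eps)\}\leq\min_{y\in\cT}f(y)+\kappa_n\eps.
\]
\end{corollary}

\begin{proof}
By the minimax theorem, the middle term equals $\min_{x\in\cB}\max_{\pi\in\cP_f(\kappa_n\eps)}\pi^\top x$. By Theorem \ref{thm:main}(a), this is at least $\min F=\min f$. The upper bound follows from $-\|\pi\|_1\leq\pi^\top y\leq f(y)+\kappa_n\eps$.
\end{proof}

\section{Sharpness of the Description}
\label{sect:limits}

In this section, we match each part of Theorem \ref{thm:main} with a lower bound. By scaling, we take $\eps=1$.

All the bounds come from one construction. Let $d>r\geq1$ be integers with $\binom dr\leq n$. Assign to each $i\in N$ an $r$-element set $A_i\subseteq\{1,\dots,d\}$, so that every $r$-element set is used. Put $S_j=\{i\in N\mid j\notin A_i\}$, and define
\[
c(S)=\min\Big\{|J|\ \Big|\ \emptyset\neq J\subseteq\{1,\dots,d\},\ S\subseteq\bigcup_{j\in J}S_j\Big\},\qquad h(S)=\log c(S).
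\]
Every element of $N$ lies in exactly $d-r$ of the sets $S_j$.

\begin{lemma}
\label{lem:cover}
The function $h$ is non-decreasing, $h(\emptyset)=h(S_j)=0$ for all $j$, and $h(N)=\log(r+1)$. Moreover, for all $S,S'\subseteq N$,
\begin{equation}
\label{eq:h}
h(S\cap S')+h(S\cup S')\leq h(S)+h(S')+1.
\end{equation}
\end{lemma}

\begin{proof}
The sets indexed by $J$ cover $i$ if and only if $J\not\subseteq A_i$. So they cover $N$ if and only if $|J|\geq r+1$. Monotonicity and the other values are immediate. Finally, $c(S\cap S')\leq\min\{c(S),c(S')\}$ and $c(S\cup S')\leq2\max\{c(S),c(S')\}$. Multiplying these inequalities gives \eqref{eq:h}.
\end{proof}

\begin{theorem}
\label{thm:lower}
Each of the following statements holds for some $1$-bisubmodular function $f$ on $\{0,\pm1\}^n$ with $f(\zero)=0$. The terms $o(1)$ depend only on $n$.
\begin{enumerate}
\item[(a)] For every $\tau\geq0$, the poly-bimatroid inequalities with shift $\tau$ have error at least $(1-o(1))\log\log n$.
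\item[(b)] For a given $t\in[2,n]$, the inequalities with shifts at most $t$ have error at least $\log\log_tn-3$.
\item[(c)] For every $t<n-1$, the inequalities with shifts at most $t$ have positive error.
\item[(d)] The polytope $\cP_f(\tau)$ is empty for every $\tau<(\frac13-o(1))\log\log n$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a)--(c), let $f(y)=h(\supp y)$. The support of a meet lies in the intersection of the two supports, and the support of a join lies in their union. So $f$ is $1$-bisubmodular by Lemma \ref{lem:cover}. We have $F(\zero)=0$ because $f\geq0$, and $F(\one)=\log(r+1)$ because $\one$ is a vertex of $\cB$.

Let $\pi\in\cP_f(\tau)$. Summing the constraints $\sum_{i\in S_j}\pi_i\leq\tau$ over $j$ gives $(d-r)\pi^\top\one\leq d\tau$. Therefore
\begin{equation}
\label{eq:gap}
F(\one)-(\pi^\top\one-\tau)\geq\log(r+1)-\frac{\tau r}{d-r}.
\end{equation}
With $r=1$ and $d=n$, the right side is $1-\tau/(n-1)$. This proves (c).

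For the other parts, we choose an integer $s\geq2$ and put
\[
r=\Big\lfloor\frac{\log n}{\log(es)}\Big\rfloor,\qquad d=rs.
\]
Then $\log(r+1)\geq L-\log\log(es)$. If $r\geq1$, then $\binom dr\leq(es)^r\leq n$, so the construction applies.

For (b), take $s=\lceil t\rceil+1$. Then $es\leq2et\leq t^4$, and so $\log(r+1)\geq\log\log_tn-2$. If $r=0$, the claimed bound is negative and there is nothing to prove. Otherwise, (b) follows from \eqref{eq:gap}, since $\tau r/(d-r)\leq t/(s-1)\leq1$.

For (a), let $n$ be large and take $s=\lceil L\rceil$, so that $\log(r+1)\geq(1-o(1))L$. The error at $x=\zero$ is $\tau$, and the error at $x=\one$ is at least the right side of \eqref{eq:gap}. The larger of these two numbers is at least $(1-1/s)\log(r+1)$. This proves (a).

For (d), keep the parameters from (a). For $y\in\cT$, let $X(y)=\{i\mid y_i\neq1\}$ and $V(y)=\{i\mid y_i=-1\}$, and define
\[
f(y)=\tfrac13\big(h(X(y))+h(V(y))-h(N)\big).
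\]
Then $f(\zero)=0$. If $y$ and $y'$ have the pairs $(X,V)$ and $(X',V')$, then their meet and their join have the pairs
\[
(X\cup X',\ V\cap V')\qquad\text{and}\qquad\big((X\cap X')\cup(V\cup V'),\ (X\cap X')\cap(V\cup V')\big).
\]
Three applications of \eqref{eq:h} show that $f$ is $1$-bisubmodular. Let $y^j$ be the characteristic vector of $N\setminus S_j$. Then $f(y^j)=-h(N)/3$, $f(-\one)=h(N)/3$, and $\sum_jy^j+r(-\one)=\zero$. If $\cP_f(\tau)$ is non-empty, adding the corresponding constraints gives $0\leq(d+r)\tau-(d-r)h(N)/3$. Hence
\[
\tau\geq\frac{s-1}{3(s+1)}\log(r+1)\geq\big(\tfrac13-o(1)\big)L.\qedhere
\]
\end{proof}

For bisubmodular $f$, the vertices of $\cP_f(0)$ are the \emph{greedy vectors}. Their entries are the signed increments of $f$ along a sequence that starts at $\zero$ and makes one more coordinate non-zero in each step. The inequalities of \cite{ALS19} also use greedy vectors. The next example shows that these vectors cannot replace the vertices in Theorem \ref{thm:main}(a), whatever shifts they are given.

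\begin{example}
Let $f(y)=1/2$ if $|\supp y|$ is odd, and $f(y)=0$ otherwise. This function is $1$-bisubmodular, and $F(\zero)=0$. Every greedy vector $\pi$ has all entries equal to $\pm1/2$. Testing $z\geq\pi^\top x-\tau$ at $x=2\pi$ shows that validity requires $\tau\geq(n-1)/2$. So the valid inequalities with greedy coefficients have error at least $(n-1)/2$ at the origin.
\end{example}

\section{An Application: Approximately Submodular Set Functions}
\label{sect:application}

We now return to the setting of \cite{ALS19,AN19,CDK20}. Let $g:2^N\to\R$ satisfy $g(\emptyset)=0$ and
\begin{equation}
\label{eq:set}
g(S\cap S')+g(S\cup S')\leq g(S)+g(S')+\eps\qquad\text{for all }S,S'\subseteq N.
\end{equation}
Its convex closure $\check g(x)$, for $x\in[0,1]^n$, is the minimum of $\E g(S)$ over the random sets $S$ with $\Prob(i\in S)=x_i$ for all $i$. We write $\pi(S)=\sum_{i\in S}\pi_i$.

\begin{corollary}
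\label{cor:set}
For every $x\in[0,1]^n$, there is $\pi\in\R^n$ such that
\[
\pi^\top x\geq\check g(x)\qquad\text{and}\qquad\pi(S)\leq g(S)+\kappa_n\eps\quad\text{for all }S\subseteq N.
\]
Any number that can replace $\kappa_n$ in this statement is at least $(1-o(1))\log\log n$, even for non-decreasing $g$ and $x=\one$.
\end{corollary}

\begin{proof}
Adding a multiple of $|S|$ to $g$ affects neither \eqref{eq:set} nor the claim, so we may assume that $g$ is non-decreasing. Then $f(y)=g(\supp y)$ is $\eps$-bisubmodular. If $\E Y=x$, then $\Prob(i\in\supp Y)\geq x_i$ for all $i$. Deleting elements from $\supp Y$ at random gives a set with marginals exactly $x$, and it does not increase $g$. Hence $F(x)\geq\check g(x)$, and Theorem \ref{thm:main}(a) provides $\pi$.

For the lower bound, take $g=h$ with the parameters of Theorem \ref{thm:lower}(a). If $\pi(N)\geq h(N)$ and $\pi(S_j)\leq\tau$ for all $j$, then $\tau\geq(1-r/d)\log(r+1)\geq(1-o(1))L$.
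\end{proof}

Thus the polar relaxation of Atamt\"urk and Narayanan \cite{AN19}, formed for $g+\kappa_n\eps$ and then lowered by $\kappa_n\eps$, has error at most $\kappa_n\eps$. No monotonicity is needed.

The case $x=\one$ is a one-sided counterpart of the theorem of Kalton and Roberts \cite{KR83}. When both $g$ and $-g$ satisfy \eqref{eq:set}, their theorem gives an additive function within $O(\eps)$ of $g$. When only $g$ does, Corollary \ref{cor:set} gives, after decreasing one entry of $\pi$, an additive function that agrees with $g$ on $N$ and exceeds $g$ by at most $\kappa_n\eps$. In this case the dependence on $n$ cannot be removed.

\section{Concluding Remarks}
\label{sect:conclusion}

We have extended the poly-bimatroid description of $\cQ_f$ from bisubmodular functions to all functions on $\{0,\pm1\}^n$. The error is asymptotically optimal for a single shift, and optimal up to lower-order terms for every bound on the shifts from $\kappa_n\eps$ upward.

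These results are structural, and they do not come with a polynomial separation algorithm. For $\eps>0$, exact separation from a value oracle is in fact impossible in polynomial time. To see this, note that $(\tau,0,\dots,0)\in\cP_f(\tau)$ for $f=0$, and that this fails once $f$ is lowered by $\eps/2$ at any one of the $3^{n-1}$ points with $y_1=1$. It would be useful to identify explicitly given classes of functions for which separation is tractable. We also leave open the smallest shift that guarantees $\cP_f(\tau)\neq\emptyset$. Our bounds place it between $(\frac13-o(1))\eps\log\log n$ and $(1+o(1))\eps\log\log n$.

\end{document}
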